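\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Spectral Projected Subgradient Method without Uniform Convergence: Sharp Sample Growth and Last-Iterate Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Spectral Projected Subgradient (SPS) method minimizes a nonsmooth convex expectation by taking steps of order $1/k$ on sample averages of size $N_k$. Its existing theory is finite-dimensional and rests on uniform convergence of these averages. We prove almost sure convergence in any separable Hilbert space, where uniform convergence can fail, with step sizes that may depend on the sample in an arbitrary way. For cumulative samples with $N_k/\ln^2k\to\infty$, the objective values along every bounded run tend to the optimal value. Under a second moment assumption, the iterates converge weakly to a solution, also on unbounded feasible sets, if $\sum_k 1/(k\sqrt{N_k})<\infty$. This condition is exact: for every prescribed sampling scheme with $N_k\to\infty$ that violates it, SPS can diverge almost surely on the real line. In finite dimensions and for cumulative samples, the same condition gives the last-iterate rate $o(1/\ln k)$. For bounded losses and polynomial sample growth this rate holds in every dimension.
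\end{abstract}

\section{Introduction}

Let $H$ be a real separable Hilbert space and let $\Omega\subseteq H$ be nonempty, closed and convex. The problem studied in this paper is
\begin{equation}\label{prob}
\min_{x\in\Omega} f(x)=E\,F(x,\xi),
\end{equation}
where $F(\cdot,\xi)$ is convex and possibly nonsmooth. We write $f^*$ for the infimum and $X^*$ for the solution set. Given independent copies $\xi_1,\xi_2,\dots$ of $\xi$ and a finite index set $\cN$, the Sample Average Approximation (SAA) of $f$ is
\[
f_{\cN}(x)=\frac1{|\cN|}\sum_{i\in\cN}F(x,\xi_i).
\]

Kreji\'c, Krklec Jerinki\'c and Ostoji\'c \cite{KKO} introduced the SPS method as a nonsmooth, variable sample version of the spectral projected gradient method \cite{BMR}. Iteration $k$ uses a sample $\cN_k$ of size $N_k$. Their main result \cite[Theorem 3.1]{KKO} assumes a compact $\Omega\subset\mathbb R^d$ and bounded subgradients. It gives $\liminf_k f(x_k)=f^*$ almost surely (a.s.) when $N_k\to\infty$, and convergence of $x_k$ to a solution when, in addition,
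\begin{equation}\label{old}
\sum_k \frac{e_k}{k}<\infty,\qquad e_k=\sup_{x\in\Omega}|f_{\cN_k}(x)-f(x)|.
\end{equation}
The later AN-SPS method \cite{KO} selects $N_k$ adaptively and allows unbounded sets. Its analysis still uses the Uniform Law of Large Numbers (ULLN) and a summability hypothesis on the SAA errors. Subgradient steps on successively better approximations were studied much earlier in \cite{EG,AHS}, and summable errors are a classical hypothesis for inexact subgradient methods \cite{AIS,Kiw}.

In infinite dimensions $e_k$ need not tend to zero, even for Lipschitz losses on a ball \cite{SSSS}, and subgradient descent on a fixed sample can overfit \cite{BL}. Two ways of avoiding the ULLN are well established. Stochastic approximation in Hilbert spaces \cite{GP} draws new data at each iteration and uses steps that do not depend on them. Stability analysis \cite{BE} allows reuse of the data, and gives dimension-free risk bounds for the subgradient method with a fixed sample and predetermined steps \cite{BFGT}. Neither covers SPS. The method may reuse its data forever, while its spectral coefficient and line search are discontinuous functions of those data. Changing one observation can change all later step sizes by a constant factor.

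Our approach is to view the step sizes as a clock. With cumulative samples, the iterates follow the subgradient flows of the successive SAA functions, and the steps only decide how long each flow is followed. The switching times form a monotone sequence, so they have small metric entropy. Combining this with stability yields a law of large numbers that is uniform over the points the method can reach, although not over $\Omega$.

The contributions are as follows.
\begin{itemize}
\item[i)] For cumulative samples with $N_k/\ln^2k\to\infty$, every bounded run satisfies $f(x_k)\to f^*$, in any dimension and with first moments only.
\item[ii)] Under a second moment assumption, the iterates converge weakly if $\sum_k1/(k\sqrt{N_k})<\infty$. Compactness, bounded subgradients and \eqref{old} are not required, and prescribed samples may overlap in any way.
\item[iii)] This growth condition is necessary, for every prescribed sampling scheme with $N_k\to\infty$.
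\item[iv)] For cumulative samples, $f(x_k)-f^*=o(1/\ln k)$ a.s. In finite dimensions this needs only the assumptions of ii). In infinite dimensions we prove it for bounded losses and $N_k=\lceil k^\beta\rceil$, $\beta>0$.
\end{itemize}
We claim no novelty for i) and ii) when $\Omega\subset\mathbb R^d$ is compact. In that case i) belongs to the tradition of \cite{EG}, and ii) essentially follows from \cite{KKO} and the standard bound $Ee_k=O(N_k^{-1/2})$.

Section 2 recalls the method. Section 3 contains the convergence results, and Section 4 the counterexamples. Section 5 lists the questions that remain open.

\section{The Method}

We restate the algorithm of \cite{KKO}, counting from $k=1$. The projection onto $\Omega$ is denoted by $P_\Omega$.

\medskip
\noindent{\bf Algorithm 1: SPS}
\begin{itemize}
\item[S0] \textit{Initialization.} Take $x_1\in\Omega$, a sample $\cN_1$, constants $0<C_1<1<C_2$ and $0<\underline\zeta\le\overline\zeta$, and $\zeta_1\in[\underline\zeta,\overline\zeta]$. Put $k=1$.
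\item[S1] \textit{Subgradient.} Select $\bar g_k\in\partial f_{\cN_k}(x_k)$.
\item[S2] \textit{Step size.} Select $\alpha_k\in[C_1/k,C_2/k]$.
\item[S3] \textit{New iterate.} Put $x_{k+1}=P_\Omega(x_k-\alpha_k\zeta_k\bar g_k)$ and $s_k=x_{k+1}-x_k$.
\item[S4] \textit{New sample.} Select $\cN_{k+1}$.
\item[S5] \textit{Spectral coefficient.} Select $y_k\in\partial f_{\cN_k}(x_{k+1})-\bar g_k$. Let $\zeta_{k+1}$ be the projection of $\|s_k\|^2/\ip{s_k}{y_k}$ onto $[\underline\zeta,\overline\zeta]$, or $\overline\zeta$ if the denominator vanishes.
\item[S6] Increase $k$ by one and return to S1.
\end{itemize}

The convention for a vanishing denominator is that of \cite{BMR}. Our positive results use only the relations
\begin{equation}\label{run}
x_{k+1}=P_\Omega(x_k-\lambda_k\bar g_k),\qquad \bar g_k\in\partial f_{\cN_k}(x_k),\qquad \frac ak\le\lambda_k\le\frac bk .
\end{equation}
Given a realization of $(\xi_i)$, a \emph{run} is any sequence in $\Omega$ that satisfies \eqref{run} for some $0<a\le b<\infty$. This includes SPS and its line search version LS-SPS \cite{KKO}. We do not ask the steps or the subgradients to be adapted, or even measurable.

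Two kinds of sampling are considered. Sampling is \emph{cumulative} if $\cN_k=\{1,\dots,N_k\}$ with $N_k$ nondecreasing. The sizes are then part of the run and may depend on the data. Sampling is \emph{prescribed} if the $\cN_k$ are given nonrandom sets. Independent batches and sliding windows are examples.

For a function $h$ of $\xi$ we write
\[
A_\cN h=\frac1{|\cN|}\sum_{i\in\cN}h(\xi_i),\qquad D_\cN h=A_\cN h-Eh(\xi).
\]
For a function $\psi(x,\xi)$, the symbol $D_\cN\psi(x)$ means $D_\cN(\psi(x,\cdot))$. In $A_n$, $D_n$ and $f_n$, the subscript stands for the set $\{1,\dots,n\}$.

\section{Convergence}

The first assumption is that of \cite{KKO}, with bounded sets in place of compact ones and without a lower bound on $F$.

\begin{assumption}\label{A1}
$F(\cdot,\xi)$ is convex and continuous on $H$, and $F(x,\cdot)$ is measurable. For each $R>0$ there is an integrable $M_R$ such that $|F(x,\xi)|\le M_R(\xi)$ whenever $\|x\|\le R$.
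\end{assumption}

The other two assumptions are used for the iterates and for the rates.

\begin{assumption}\label{A2}
$X^*\ne\emptyset$, and there is a function $L$ with $EL(\xi)^2<\infty$ such that $\|g\|\le L(\xi)(1+\|x\|)$ for all $x\in\Omega$ and $g\in\partial F(x,\xi)$.
\end{assumption}

\begin{assumption}\label{A3}
Nonrandom positive integers $\nu_k$ are given such that
\begin{equation}\label{growth}
\sum_{k=1}^\infty\frac1{k\sqrt{\nu_k}}<\infty .
\end{equation}
Either sampling is prescribed and $N_k=\nu_k$, or sampling is cumulative, $\nu_k$ is nondecreasing and $N_k\ge\nu_k$ for all large $k$.
\end{assumption}

For example, the $L_2$-regularized hinge loss with square integrable features satisfies \ref{A1} and \ref{A2} on any $\Omega$. The sizes $\nu_k\asymp(\ln k)^2(\ln\ln k)^\gamma$ satisfy \eqref{growth} exactly when $\gamma>2$. Our main result is the following.

\begin{theorem}\label{main}
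Let \ref{A1} hold. With probability one, the following statements are true simultaneously for all runs.
\begin{itemize}
\item[(a)] If sampling is cumulative, $\{x_k\}$ is bounded and $N_k/\ln^2k\to\infty$, then $f(x_k)\to f^*$. If $\dim H<\infty$, the last condition can be replaced by $N_k\to\infty$.
\item[(b)] If \ref{A2} and \ref{A3} hold, then $x_k$ converges weakly to a point of $X^*$. If moreover sampling is cumulative or $\dim H<\infty$, then $f(x_k)\to f^*$.
\item[(c)] If \ref{A2} and \ref{A3} hold, sampling is cumulative and $\dim H<\infty$, then
\[
f(x_k)-f^*=o(1/\ln k).
\]
\end{itemize}
\end{theorem}

The proof is given in Section \ref{sec:proof}, after two auxiliary results. Both are local. Fix an integer $R$ for which
\[
C=\{x\in\Omega:\|x\|\le R\}
\]
is nonempty, and put $L_R=2M_{R+1}$. If $x\in C$ and $0\ne g\in\partial F(x,\xi)$, then $\|g\|\le F(x+g/\|g\|,\xi)-F(x,\xi)\le L_R(\xi)$. Hence $L_R(\xi)$ bounds $|F(\cdot,\xi)|$, its subgradients and its Lipschitz constant on $C$. For integers $\Lambda\ge\max\{1,EL_R\}$ define the event
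\[
\cE_\Lambda=\{A_nL_R\le\Lambda\text{ for all }n\}.
\]
By the strong law of large numbers, a.s.\ one of these events occurs. On $\cE_\Lambda$, the functions $f$ and $f_n$ are $\Lambda$-Lipschitz on $C$, and their subgradients there have norm at most $\Lambda$.

\subsection{A last-iterate inequality}

For $x\in C$ and $\tau>0$ let
\[
Q_\tau x=\operatorname*{argmin}_{q\in C}\Big\{f(q)+\frac{\|x-q\|^2}{2\tau}\Big\},\qquad Q_0x=x.
\]
These maps are nonrandom and nonexpansive, and the optimality condition gives
\begin{equation}\label{prox}
f(x)\ge f(Q_\tau x)+\|x-Q_\tau x\|^2/\tau .
\end{equation}
If $f$ is $\Lambda$-Lipschitz on $C$, then $\|x-Q_\tau x\|\le\Lambda\tau$ by \eqref{prox}. The resolvent identity $Q_\tau x=Q_{\tau'}\big(\frac{\tau'}{\tau}x+(1-\frac{\tau'}{\tau})Q_\tau x\big)$, $\tau'<\tau$, then shows that $\tau\mapsto Q_\tau x$ is $\Lambda$-Lipschitz. In place of $e_k$ we use the error along this one curve,
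\[
\hat e_k(T)=\sup_{0\le\tau\le T}|(f_{\cN_k}-f)(Q_\tau x_k)| .
\]

The potential in the next proof is a Moreau envelope whose parameter is the remaining sum of step sizes. This device appears in the last-iterate analyses of stochastic gradient methods by Grimmer and Shen \cite{GS} and by Condat and Richt\'arik \cite{CR}. Here it is applied along a fixed sample path, with biased subgradients.

\begin{lemma}\label{last}
Consider a run in $C$. Suppose that $f$ is $\Lambda$-Lipschitz on $C$ and $\|\bar g_j\|\le\Lambda$ for all $j$. For $m<k$ put $T=b/\sqrt m+\sum_{j=m}^{k-1}\lambda_j$, and let $\eta\ge0$ satisfy
\begin{equation}\label{holder}
\ip{\bar g_j}{q-x_j}\le f(q)-f(x_j)+\eta\|q-x_j\|^{1/2}
\end{equation}
for $m\le j<k$ and $q=Q_\tau x_j$, $0\le\tau\le T$. Then, for every $z\in C$,
\begin{equation}\label{lastineq}
f(x_k)\le f(z)+\frac{\|x_m-z\|^2}{2T}+6\eta^{4/3}T^{1/3}+\frac{2b\Lambda^2}{\sqrt m}.
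\end{equation}
One can always take $\eta=2\max_{m\le j<k}\sqrt{\Lambda\hat e_j(T)}$. In particular, if $\hat e_k(T)\to0$ for every fixed $T$, then $f(x_k)\to\inf_Cf$.
\end{lemma}

\begin{proof}
For $m\le j\le k$ put
\[
\tau_j=\frac b{\sqrt m}+\sum_{i=j}^{k-1}\lambda_i,\quad q_j=Q_{\tau_j}x_j,\quad d_j=\|x_j-q_j\|,\quad V_j=f(q_j)+\frac{d_j^2}{2\tau_j}.
\]
For $j<k$, nonexpansivity of $P_\Omega$, \eqref{holder} and \eqref{prox} give
\[
\|x_{j+1}-q_j\|^2\le d_j^2+2\lambda_j\big(\eta\sqrt{d_j}-d_j^2/\tau_j\big)+\lambda_j^2\Lambda^2 .
\]
Since $V_{j+1}\le f(q_j)+\|x_{j+1}-q_j\|^2/(2\tau_{j+1})$ and $\tau_j-\tau_{j+1}=\lambda_j$, we obtain
\[
V_{j+1}-V_j\le\frac{\lambda_j}{\tau_{j+1}}\Big(\eta\sqrt{d_j}-\frac{d_j^2}{2\tau_j}\Big)+\frac{\lambda_j^2\Lambda^2}{2\tau_k}.
\]
Maximization over $d_j\ge0$ bounds the bracket by $\eta^{4/3}\tau_j^{1/3}$. Also $\tau_j\le2\tau_{j+1}$, because $\lambda_j\le\tau_k$. The first term on the right is therefore at most $2\eta^{4/3}\int_{\tau_{j+1}}^{\tau_j}\tau^{-2/3}d\tau$. Summing and using $\sum_{j\ge m}\lambda_j^2\le2b^2/m$, we get
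\[
V_k\le V_m+6\eta^{4/3}T^{1/3}+b\Lambda^2/\sqrt m .
\]
Now \eqref{lastineq} follows from $V_m\le f(z)+\|x_m-z\|^2/(2T)$ and $V_k\ge f(x_k)-\Lambda^2\tau_k/2$.

The quantity $\ip{\bar g_j}{q-x_j}-f(q)+f(x_j)$ is at most $2\hat e_j(T)$ by the subgradient inequality, and it is also at most $2\Lambda\|q-x_j\|$. The geometric mean of these bounds gives the stated choice of $\eta$.

For the last assertion fix $T_0>0$. For large $k$, let $m$ be the largest index with $\sum_{j=m}^{k-1}\lambda_j\ge T_0$. Then $m\to\infty$ and $T\to T_0$ as $k\to\infty$, so \eqref{lastineq} yields $\limsup_kf(x_k)\le f(z)+2R^2/T_0$. Both $T_0$ and $z\in C$ are arbitrary.
\end{proof}

\subsection{A law of large numbers for reachable points}

We use the following facts on subgradient flows \cite[Chapters III and IV]{Bre}. Let $\phi$ be convex and continuous on $H$, and let $z\in C$. There is a unique Lipschitz curve $u:[0,\infty)\to C$ with $u(0)=z$ such that, for almost every $r$,
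\begin{equation}\label{evi}
\ip{\dot u(r)}{u(r)-x}\le\phi(x)-\phi(u(r))\qquad\text{for all }x\in C.
\end{equation}
The function $\phi(u(r))$ is nonincreasing, and $u(r)$ is a limit of iterated proximal maps applied to $z$. We say that $u$ \emph{follows} $\phi$. By concatenation, a curve can also follow a piecewise constant family $(\phi_r)$.

Suppose that $u$ and $u'$ follow $(\phi_r)$ and $(\phi'_r)$ from the same point. Adding the two inequalities \eqref{evi} gives $\frac12\frac d{dr}\|u-u'\|^2\le\Lip(\phi_r-\phi'_r)\|u-u'\|$, where $\Lip$ is the Lipschitz constant on $C$. Hence
\begin{equation}\label{compare}
\|u(T)-u'(T)\|\le\int_0^T\Lip(\phi_r-\phi'_r)\,dr .
\end{equation}

For $\rho>0$ define the set of switching times
\[
\cT_N(\rho)=\{t=(t_1,\dots,t_N):\ 0\le t_1\le\dots\le t_N,\ \ t_n\le\rho\sqrt n\text{ for all }n\},
\]
and put $t_0=0$. Let $U(z,t)$ be the endpoint of the curve that starts at $z$ and follows $f_n$ during $[t_{n-1},t_n)$, for $n=1,\dots,N$. A standard comparison of discrete and continuous trajectories (cf.\ \cite{PS}) shows that every run stays close to such endpoints.

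\begin{lemma}\label{shadow}
On $\cE_\Lambda$, consider a run in $C$ with cumulative sampling. Suppose that $b(1+\ln j)\le\rho\sqrt{N_j}$ for all $j\ge m$. Then for all $k\ge m$ and $z\in C$ there is $t\in\cT_{N_k}(\rho)$ with
\[
\|x_k-U(z,t)\|^2\le\|x_m-z\|^2+2b^2\Lambda^2/m .
\]
\end{lemma}

\begin{proof}
Let $t_n$ be the sum of the $\lambda_j$ with $m\le j<k$ and $N_j\le n$. If this sum is nonempty and $j$ is its last index, then $t_n\le b(1+\ln j)\le\rho\sqrt{N_j}\le\rho\sqrt n$. Thus $t\in\cT_{N_k}(\rho)$.

Since $N_j$ is nondecreasing, $U(z,t)=u_k$, where $u_m=z$ and $u_{j+1}$ is obtained from $u_j$ by following $f_{N_j}$ for time $\lambda_j$. By \eqref{run},
\[
\|x_{j+1}-u_{j+1}\|^2\le\|x_j-u_{j+1}\|^2+2\lambda_j\big(f_{N_j}(u_{j+1})-f_{N_j}(x_j)\big)+\lambda_j^2\Lambda^2 .
\]
Integrating \eqref{evi} with $x=x_j$, and using that $f_{N_j}$ does not increase along its flow, we get
\[
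\|x_j-u_{j+1}\|^2\le\|x_j-u_j\|^2+2\lambda_j\big(f_{N_j}(x_j)-f_{N_j}(u_{j+1})\big).
\]
Add the two inequalities and sum over $j$.
\end{proof}

The next proposition replaces the ULLN. Splitting the sample into blocks is a known technique in stability theory \cite{FV,BKZ}, and the covering of monotone sequences is classical \cite[Chapter 19]{vdV}. We combine them to get a bound that is uniform in the switching times and has no logarithmic factor. The absence of such a factor is what makes the bound usable under \eqref{growth}.

\begin{proposition}\label{lln}
Let $\psi(x,\xi)$ be measurable in $\xi$ and $K$-Lipschitz in $x\in C$, with $|\psi|\le K$. Let $0\le M<N$ and $1/N\le\rho\le1$. Let $z\in C$ be a measurable function of $\xi_1,\dots,\xi_M$, constant if $M=0$. Then the probability that $\cE_\Lambda$ occurs and
\[
\sup_{t\in\cT_N(\rho)}|D_N\psi(U(z,t))|>100K\Lambda\sqrt\rho+\frac{2KM}N
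\]
is at most $2N\exp(-\sqrt{\rho N})$.
\end{proposition}

\begin{proof}
Put
\[
T=\rho\sqrt N,\qquad J=\lceil\sqrt{\rho N}\,\rceil,\qquad p=\lceil\sqrt{N/\rho}\,\rceil,\qquad \ell_i=L_R(\xi_i).
\]
As $Jp\ge N$, we can split $\{M+1,\dots,N\}$ into at most $J$ nonempty nonrandom blocks $B$ of size at most $p$. For each block and $n\le N$ define the convex function
\[
f_n^B=\frac1n\sum_{i\le n,\ i\notin B}F(\cdot,\xi_i).
\]
Write $U(t)=U(z,t)$, and let $U^B(t)$ be the endpoint obtained with $f_n^B$ in place of $f_n$. Then $U^B$ depends only on the observations outside $B$. All these endpoints are measurable in the sample, being limits of proximal iterates, and they are continuous in $t$ by \eqref{compare}. The suprema over $t$ below are therefore random variables.

We shall use twice the following consequence of summation by parts. If $\sum_{i\le n}\ell_i\le\Lambda n$ for all $n\le N$ and $\omega_1\ge\dots\ge\omega_N\ge0$, then
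\begin{equation}\label{abel}
\sum_{i\le N}\omega_i\ell_i\le\Lambda\sum_{i\le N}\omega_i .
\end{equation}

\emph{Step 1: removing a block.} For $t\in\cT_N(\rho)$ and $i\le N$,
\[
\sum_{n=i}^N\frac{t_n-t_{n-1}}n\le\frac{t_N}N+\sum_{n=i}^{N-1}\frac{t_n}{n(n+1)}
\le\frac\rho{\sqrt N}+2\rho\sum_{n=i}^{N-1}\Big(\frac1{\sqrt n}-\frac1{\sqrt{n+1}}\Big)\le\frac{2\rho}{\sqrt i}.
\]
Since $\Lip(f_n-f_n^B)\le n^{-1}\sum_{i\in B,\,i\le n}\ell_i$, inequality \eqref{compare} gives $\|U(t)-U^B(t)\|\le2\rho\sum_{i\in B}\ell_i/\sqrt i$. By \eqref{abel}, on $\cE_\Lambda$ we have
\begin{equation}\label{stab}
\sum_B\|U(t)-U^B(t)\|\le4\Lambda T\qquad\text{for all }t\in\cT_N(\rho).
\end{equation}

\emph{Step 2: covering the endpoints.} Fix $B$ and put $\ell_i^B=\ell_i\mathbf 1_{\{i\notin B\}}$. Let $\cE^B$ be the event that $\sum_{i\le n}\ell_i^B\le\Lambda n$ for all $n\le N$. It contains $\cE_\Lambda$ and depends only on observations outside $B$. We claim that on $\cE^B$ the set $U^B(\cT_N(\rho))$ is a union of at most $4^J$ sets of diameter at most $36\Lambda\sqrt\rho$.

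Extend the curve defining $U^B(t)$ to $[0,T]$ by letting it follow the zero function, and thus rest, after time $t_N$. With the convention $f^B_{N+1}=0$, at time $r$ it follows
\[
\sum_{n=1}^N\mathbf 1_{\{r<t_n\}}(f_n^B-f_{n+1}^B).
\]
Moreover $\Lip(f_n^B-f_{n+1}^B)\le c_n$, where $c_n=(\Lambda+\ell^B_{n+1})/(n+1)$ for $n<N$ and $c_N=\Lambda$. Put $v_n=\sqrt{t_n/T}$, so that $v_n\le(n/N)^{1/4}$, and define $v'_n$ from $t'$ in the same way. By \eqref{compare},
\begin{equation}\label{times}
\|U^B(t)-U^B(t')\|\le\sum_nc_n|t_n-t'_n|\le\sum_n\mu_n|v_n-v'_n|,
\end{equation}
where $\mu_n=2Tc_n(n/N)^{1/4}>0$. By \eqref{abel} applied to $\ell_i^B$, the total weight satisfies
\[
\mu:=\sum_n\mu_n\le2T\Big(\Lambda+N^{-1/4}\sum_{n\le N}(\Lambda+\ell_n^B)n^{-3/4}\Big)\le18\Lambda T .
\]

For $1\le j\le J$, let $n_j$ be the least index with $\mu_1+\dots+\mu_{n_j}\ge j\mu/J$. Then $n_J=N$. Classify the vectors $t$ according to the integers $\kappa_j=\lfloor Jv_{n_j}\rfloor$, and put $n_0=\kappa_0=0$. Since $0\le\kappa_1\le\dots\le\kappa_J\le J$, there are at most $\binom{2J}J\le4^J$ classes.

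Let $t$ and $t'$ belong to the same class. If $n=n_j$, then $|v_n-v'_n|\le1/J$. If $n_{j-1}<n<n_j$, then $|v_n-v'_n|\le(1+\kappa_j-\kappa_{j-1})/J$, and these indices have total weight at most $\mu/J$. The right side of \eqref{times} is thus at most
\[
\frac\mu J+\frac\mu J\sum_{j=1}^J\frac{\kappa_j-\kappa_{j-1}}J\le\frac{2\mu}J\le36\Lambda\sqrt\rho ,
\]
which proves the claim.

\emph{Step 3: concentration.} Fix values of the observations outside $B$ for which $\cE^B$ occurs, and choose one endpoint in each class. These points do not depend on $(\xi_i)_{i\in B}$. By Hoeffding's inequality, $|D_B\psi|\le K\sqrt{6J/|B|}$ at all of them, except with probability at most $4^J\cdot2e^{-3J}\le2e^{-J}$. As $D_B\psi$ is $2K$-Lipschitz, we then have
\begin{equation}\label{block}
\sup_t|D_B\psi(U^B(t))|\le K\sqrt{6J/|B|}+72K\Lambda\sqrt\rho .
\end{equation}
By Fubini's theorem and a union bound, the probability that $\cE_\Lambda$ occurs and \eqref{block} fails for some block is at most $2Ne^{-J}$.

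Suppose that $\cE_\Lambda$ occurs and \eqref{block} holds for all blocks. Using \eqref{stab} and $\sum_B\sqrt{|B|}\le\sqrt{JN}$, we get for every $t$
\begin{align*}
|D_N\psi(U(t))|&\le\frac{2KM}N+\sum_B\frac{|B|}N\Big(|D_B\psi(U^B(t))|+2K\|U(t)-U^B(t)\|\Big)\\
&\le\frac{2KM}N+\frac{\sqrt6KJ}{\sqrt N}+72K\Lambda\sqrt\rho+\frac{8K\Lambda Tp}N .
\end{align*}
Both $J/\sqrt N$ and $Tp/N$ are at most $2\sqrt\rho$, and $\Lambda\ge1$. Since $2\sqrt6+72+16<100$, the proof is complete.
\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

In each part we discard countably many null sets, none of which depends on the run.

\begin{proof}[Proof of Theorem \ref{main}(a)]
A bounded run lies in $C$ for every large integer $R$, and for each $R$ some $\cE_\Lambda$ occurs. It suffices to show that $\hat e_k(T)\to0$ for every such $R$ and every $T$. Indeed, Lemma \ref{last} then gives $f(x_k)\to\inf_Cf$, and $\inf_Cf\to f^*$ as $R\to\infty$.

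If $\dim H<\infty$, then $C$ is compact. By the ULLN for dominated continuous integrands \cite[Theorem 7.48]{SDR}, $\sup_C|f_n-f|\to0$ a.s., and we are done.

In general, for integers $K\ge1$ and rational $\tau\ge0$ put
\[
\psi(x,\xi)=F(Q_\tau x,\xi)\,\mathbf 1_{\{L_R(\xi)\le K\}} .
\]
This function is bounded by $K$ and $K$-Lipschitz. Apply Proposition \ref{lln} with $M=0$, and then the Borel--Cantelli lemma. Almost surely, for all $R,\Lambda,K,\tau$, all rational $\rho\in(0,1]$ and all $z$ in a fixed countable dense subset of $C$, the occurrence of $\cE_\Lambda$ implies
\begin{equation}\label{as}
\limsup_{N\to\infty}\ \sup_{t\in\cT_N(\rho)}|D_N\psi(U(z,t))|\le100K\Lambda\sqrt\rho .
\end{equation}

Fix such a realization and a run in $C$ with $N_k/\ln^2k\to\infty$. Given $\rho$, take $m$ so large that Lemma \ref{shadow} applies and $2b^2\Lambda^2/m\le\rho/2$. Then take $z$ in the dense set with $\|x_m-z\|^2\le\rho/2$. By Lemma \ref{shadow} and \eqref{as},
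\[
\limsup_k|D_{N_k}\psi(x_k)|\le(100\Lambda+2)K\sqrt\rho .
\]
As $\rho$ is arbitrary, $D_{N_k}\psi(x_k)\to0$. The strong law for $L_R\mathbf 1_{\{L_R>K\}}$ now gives
\[
\limsup_k|(f_{N_k}-f)(Q_\tau x_k)|\le2E\big(L_R\mathbf 1_{\{L_R>K\}}\big),
\]
and the right side tends to zero as $K\to\infty$. The functions $\tau\mapsto(f_{N_k}-f)(Q_\tau x_k)$ thus tend to zero at every rational $\tau$. They are $2\Lambda^2$-Lipschitz, so the convergence is uniform on $[0,T]$.
\end{proof}

In part (b) we bound the SAA function from below by its linearization at a solution. This idea is used by Carmon, Livni and Yehudayoff \cite{CLY} in their study of empirical risk minimizers.

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $h$ be a square integrable function of $\xi$ with values in $H$ or $\mathbb R$. Then a.s., for all runs satisfying \ref{A3},
\begin{equation}\label{noise}
\sum_k\frac{\|D_{\cN_k}h\|}k<\infty .
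\end{equation}
For prescribed sampling this follows from \eqref{growth} and $E\|D_{\cN_k}h\|\le(E\|h\|^2/\nu_k)^{1/2}$. For cumulative sampling we use instead Doob's inequality for the reverse martingale $D_nh$, which gives $E\sup_{n\ge\nu_k}\|D_nh\|\le2(E\|h\|^2/\nu_k)^{1/2}$.

Let $Y$ be a countable dense subset of $\Omega$ such that $Z=Y\cap X^*$ is dense in $X^*$, and fix $z_0\in Z$. For $y\in Y$ choose $v_y\in\partial f(y)$. For $y\in Z$, optimality allows us to do this so that $\ip{v_y}{x-y}\ge0$ for all $x\in\Omega$. In a separable space, if the integrand has an integrable local Lipschitz constant, every subgradient of the expectation is the expectation of a measurable selection of subgradients \cite[Theorem 2.7.2]{Cla}. Thus $v_y=Eh_y$ with $h_y(\xi)\in\partial F(y,\xi)$ a.s.

By \ref{A2}, the functions $L$, $h_y$ and $\varphi_y=F(y,\cdot)-F(z_0,\cdot)$ are square integrable. Fix a realization for which \eqref{noise} holds for all of them, and $h_y(\xi_i)\in\partial F(y,\xi_i)$ for all $y$ and $i$. Since $A_{\cN_k}L\le EL+|D_{\cN_k}L|$, we also have $\sum_k(A_{\cN_k}L)^2/k^2<\infty$.

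\emph{Step 1: distances to solutions converge.} For $z\in Z$ put
\[
r_k=\|x_k-z\|,\qquad\delta_k=\|D_{\cN_k}h_z\|,\qquad\Delta_k=\big(f_{\cN_k}(x_k)-f_{\cN_k}(z)\big)_+ .
\]
By convexity and the choice of $v_z$,
\[
f_{\cN_k}(x_k)-f_{\cN_k}(z)\ge\ip{A_{\cN_k}h_z}{x_k-z}\ge-\delta_kr_k .
\]
The sum rule for subdifferentials and \ref{A2} give $\|\bar g_k\|\le(1+\|x_k\|)A_{\cN_k}L$. Consequently
\begin{align*}
r_{k+1}^2&\le r_k^2-2\lambda_k\Delta_k+2\lambda_k\delta_kr_k+\lambda_k^2(A_{\cN_k}L)^2(1+\|z\|+r_k)^2\\
&\le r_k^2-2\lambda_k\Delta_k+\varepsilon_k(1+r_k^2),
\end{align*}
where $\varepsilon_k\ge0$ and $\sum_k\varepsilon_k<\infty$. The sequence $(1+r_k^2)/\prod_{j<k}(1+\varepsilon_j)$ is nonincreasing, so $r_k$ converges. Summation then gives $\sum_k\lambda_k\Delta_k<\infty$. In particular the run is bounded. By density, $\|x_k-z\|$ converges for every $z\in X^*$. This step uses only the upper bound on $\lambda_k$.

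\emph{Step 2: weak cluster points are solutions.} Take $z=z_0$ in Step 1. For $y\in Y$ put
\[
w_k=\big(f(y)-f^*+\ip{v_y}{x_k-y}\big)_+ .
\]
Convexity gives $\Delta_k\ge A_{\cN_k}\varphi_y+\ip{A_{\cN_k}h_y}{x_k-y}$, and so
\[
w_k\le\Delta_k+|D_{\cN_k}\varphi_y|+\|D_{\cN_k}h_y\|\,\|x_k-y\| .
\]
Hence $\sum_kw_k/k<\infty$. The sequence $w_k$ is bounded, and $|w_{k+1}-w_k|\le c(1+|D_{\cN_k}L|)/k$ with $c$ independent of $k$. Therefore
\[
\sum_k|w_{k+1}^2-w_k^2|\le\sum_k\big(2w_k|w_{k+1}-w_k|+|w_{k+1}-w_k|^2\big)<\infty .
\]
So $w_k$ converges, and its limit is zero because $\sum_kw_k/k<\infty$.

Every weak cluster point $\bar x$ of the run thus lies in $\Omega$ and satisfies $f(y)+\ip{v_y}{\bar x-y}\le f^*$ for all $y\in Y$. Let $y\to\bar x$ in norm. The vectors $v_y$ stay bounded, so $f(\bar x)\le f^*$.

Steps 1 and 2 are the two hypotheses of Opial's lemma \cite{Opi}, which gives weak convergence to a point of $X^*$. If $\dim H<\infty$, then $f(x_k)\to f^*$ by continuity. If sampling is cumulative, then
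\[
\frac1{\sqrt{\nu_k}}\sum_{\sqrt k\le j\le k}\frac1j\le\sum_{j\ge\sqrt k}\frac1{j\sqrt{\nu_j}}\to0 .
\]
Hence $N_k/\ln^2k\to\infty$, and part (a) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
Fix $R$. By \ref{A2}, $F(\cdot,\xi)$ is Lipschitz on $C$ with the square integrable constant $\ell=(1+R)L$. For $x,y\in C$ put
\[
h_{x,y}=\frac{F(x,\cdot)-F(y,\cdot)}{\|x-y\|^{1/2}},\qquad h_{x,x}=0,\qquad\eta_n=\sup_{x,y\in C}|D_nh_{x,y}| .
\]
We claim that $|h_{x,y}-h_{x',y'}|\le2\ell\sqrt\delta$, where $\delta=\|x-x'\|+\|y-y'\|$. Assume that $r=\|x-y\|\ge r'=\|x'-y'\|$. If $r\le\delta$, both functions are bounded by $\ell\sqrt\delta$. Otherwise $r'>0$, and the difference is at most
\[
\frac{\ell\delta}{\sqrt r}+\ell r'\Big(\frac1{\sqrt{r'}}-\frac1{\sqrt r}\Big)\le\ell\sqrt\delta+\ell(\sqrt r-\sqrt{r'})\le2\ell\sqrt\delta .
\]

It follows that the class $\{h_{x,y}\}$ is covered by $O(\varepsilon^{-4\dim H})$ brackets of $L^2$-size $\varepsilon$. Its envelope $\sqrt{2R}\,\ell$ is square integrable. For a class with such an envelope and a finite bracketing entropy integral, the expected supremum of the empirical process is bounded in $n$ \cite[Corollary 19.35]{vdV}. Thus $E\eta_n\le c/\sqrt n$.

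By continuity, $\eta_n$ is a countable supremum of absolute values of reverse martingales, so it is a reverse submartingale. Doob's inequality gives
\[
P\Big(\sup_{n\ge N}\eta_n>\varepsilon\Big)\le\frac c{\varepsilon\sqrt N}.
\]
Put $k_i=2^{2^i}$. The sum of $1/k$ over $k_{i-1}<k\le k_i$ is of order $2^i$. Since $\nu_k$ is nondecreasing, \eqref{growth} implies $\sum_i2^i/\sqrt{\nu_{k_i}}<\infty$. By the Borel--Cantelli lemma, $2^i\sup_{n\ge\nu_{k_i}}\eta_n\to0$ a.s. Hence, a.s., for all $R$ and all runs satisfying \ref{A3},
\[
\eta_{N_k}=o(1/\ln k).
\]

By part (b), $x_k\to x^*\in X^*$. Choose $R$ and $\Lambda$ so that the run lies in $C$ and $\cE_\Lambda$ occurs. Apply Lemma \ref{last} with $m=\lceil\sqrt k\rceil$ and $z=x^*$. Then $T$ is of order $\ln k$. By the subgradient inequality, \eqref{holder} holds with $\eta=\max_{m\le j<k}\eta_{N_j}=o(1/\ln k)$. Each of the last three terms of \eqref{lastineq} is therefore $o(1/\ln k)$.
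\end{proof}

We add two comments. First, the proof of $\liminf_kf(x_k)=f^*$ in \cite{KKO} rests on $e_k\to0$ and bounded subgradients. Lemma \ref{last} gives the full limit from the same two facts, whatever the sampling. Second, if $f$ is strongly convex, then $f(x_k)\to f^*$ implies convergence in norm. This applies to the regularized hinge loss with infinitely many features.

\subsection{Adaptive sample sizes and a rate in infinite dimensions}

The AN-SPS method \cite{KO} uses $\lambda_k=\alpha_k\zeta_k/\max\{1,\|\bar g_k\|\}$ with $a/k\le\alpha_k\zeta_k\le b/k$. It enlarges the sample whenever $\|x_{k+1}-x_k\|<1/N_k$, and keeps it otherwise. Its convergence theorem assumes summability of the SAA errors \cite[(3.9)]{KO}, and the removal of this hypothesis is left open there. For cumulative samples it can be replaced by \ref{A2}, which concerns only the problem.

\begin{corollary}
Let \ref{A1} and \ref{A2} hold. With cumulative samples, the iterates of AN-SPS a.s.\ converge weakly to a solution, and $f(x_k)\to f^*$. If $\dim H<\infty$, then $f(x_k)-f^*=o(1/\ln k)$ a.s.
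\end{corollary}

\begin{proof}
Since $\|x_{k+1}-x_k\|\le b/k$, the sample grows whenever $N_k<k/b$. By induction, $N_k\ge\min\{1,1/b\}(k-1)$, so \ref{A3} holds with $\nu_k=\lceil\sqrt k\rceil$. Step 1 in the proof of Theorem \ref{main}(b) shows that $\{x_k\}$ is bounded. Then $\{\bar g_k\}$ is bounded, because some $\cE_\Lambda$ occurs. Hence $\inf_kk\lambda_k>0$, the sequence is a run, and Theorem \ref{main} applies.
\end{proof}

Because Proposition \ref{lln} is quantitative, it also yields a rate in every dimension. Here we assume that the algorithm does not look at future observations.

\begin{theorem}\label{rate}
Let \ref{A1} hold with constant functions $M_R$, and let \ref{A2} hold. Let sampling be cumulative with $N_k=\lceil k^\beta\rceil$, $\beta>0$. If each $x_k$ is a measurable function of $\xi_1,\dots,\xi_{N_k}$, then $f(x_k)-f^*=o(1/\ln k)$ a.s.
\end{theorem}

\begin{proof}
By Theorem \ref{main}(b), the run is a.s.\ bounded. It is therefore enough to fix $R$ and prove the claim on the event that the run lies in $C$. Take $\Lambda\ge L_R$, so that $\cE_\Lambda$ always occurs. For large $j$ put $m_j=\lceil\sqrt j\,\rceil$ and apply Proposition \ref{lln} with
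\[
N=N_j,\quad M=N_{m_j},\quad\rho=j^{-\beta/8},\quad z=P_C(x_{m_j}),\quad K=\Lambda,
\]
and with $\psi(x,\xi)=F(Q_\tau x,\xi)$ for each $\tau\in\{0,1/j,2/j,\dots,j\}$. The failure probabilities add up to at most $2(j^2+1)N_j\exp(-j^{7\beta/16})$, which is summable in $j$.

For $i\ge m_j$ we have $\rho\sqrt{N_i}\ge i^{\beta/4}$, so Lemma \ref{shadow} applies with $m=m_j$ once $j$ is large. Using also the Lipschitz dependence on $\tau$, we obtain a.s.
\begin{equation}\label{poly}
\hat e_j(j)=O(j^{-\theta}),\qquad\theta=\min\{\beta/16,1/4\}.
\end{equation}

With $z_0$ and $\Delta_j$ as in Step 2 of the proof of Theorem \ref{main}(b),
\[
f(x_j)-f^*\le\Delta_j+\hat e_j(0)+|D_{N_j}F(z_0)| .
\]
By \eqref{poly}, \eqref{noise} and $\sum_j\lambda_j\Delta_j<\infty$, this gives $\sum_j(f(x_j)-f^*)/j<\infty$. Let $m$ minimize $f(x_m)$ over the integers in $[k^{1/4},k^{1/2}]$. The sum of $1/j$ over this range is of order $\ln k$, so $f(x_m)-f^*=o(1/\ln k)$.

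Finally apply Lemma \ref{last} with $z=x_m$. Here $T=O(\ln k)$, so $T\le m$ for large $k$, and \eqref{poly} allows $\eta=O(k^{-\theta/8})$. Inequality \eqref{lastineq} gives $f(x_k)\le f(x_m)+o(1/\ln k)$.
\end{proof}

\section{Counterexamples}

We first show that \eqref{growth} cannot be weakened, however the samples overlap.

\begin{theorem}\label{sharp}
Let sampling be prescribed, with $N_k\to\infty$ and $\sum_k1/(k\sqrt{N_k})=\infty$. Let $\Omega=[-1,1]$ and $F(x,\xi)=\max\{\xi x,-2\}$, where $\xi=\pm1$ with equal probabilities. For any parameters in S0 there is a rule for S2, using only past and current observations, under which the SPS iterates a.s.\ visit both $-1$ and $1$ infinitely often.
\end{theorem}

\begin{proof}
On $\Omega$ we have $\bar g_k=A_{\cN_k}\xi$, whatever $x_k$ is. Thus $y_k=0$, and $\zeta_k=\overline\zeta$ for $k\ge2$. The rule keeps a target $\sigma\in\{-1,1\}$ and reverses it whenever the iterate reaches it. It takes $\alpha_k=C_2/k$ if $\sigma\bar g_k<0$, and $\alpha_k=C_1/k$ otherwise.

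Suppose that from some iteration on the target is $\sigma$ and is never reached. Projection at the opposite endpoint can only increase $\sigma x_{k+1}$. Hence, for all large $k$,
\begin{equation}\label{drift}
\sigma x_{k+1}\ge\sigma x_k+W_k,\qquad W_k=\frac{\overline\zeta}k\big(C_2(-\sigma\bar g_k)_+-C_1(\sigma\bar g_k)_+\big).
\end{equation}
We show that this has probability zero, for each fixed $\sigma$.

Put $\omega_k=1/(k\sqrt{N_k})$. The variable $\bar g_k$ is symmetric, $E\bar g_k^2=1/N_k$, and $E|\bar g_k|\ge1/\sqrt{3N_k}$ by Khintchine's inequality. Since $C_2>C_1$, there are $c,c'>0$ with $EW_k\ge c\,\omega_k$ and $(EW_k^2)^{1/2}\le c'\omega_k$. Partition the positive integers into consecutive intervals $I_l$ with $6/c\le\sum_{k\in I_l}\omega_k\le6/c+1$, and put $Z_l=\sum_{k\in I_l}W_k$. Then $(EZ_l^2)^{1/2}\le c'':=c'(6/c+1)$, and the Cauchy--Schwarz inequality gives
\[
6\le EZ_l\le3+c''P(Z_l\ge3)^{1/2}.
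\]
Therefore $P(\limsup_lZ_l\ge3)\ge(3/c'')^2>0$.

Changing one observation changes $Z_l$ by at most $2\overline\zeta C_2\sum_{k\in I_l}\omega_k/\sqrt{N_k}$, which tends to zero as $l\to\infty$. Thus $\limsup_lZ_l$ is a tail variable of $(\xi_i)$. By Kolmogorov's zero--one law it is at least $3$ a.s. But \eqref{drift} forces $Z_l\le2$ for all large $l$.
\end{proof}

This problem satisfies \ref{A1}, \ref{A2} and the standing assumptions of \cite{KKO}. Together with Theorem \ref{main}(b) it gives an exact criterion.

\begin{corollary}
Fix a prescribed sampling scheme with $N_k\to\infty$. The SPS iterates a.s.\ converge weakly, for every problem satisfying \ref{A1} and \ref{A2} and every admissible step size rule, if and only if $\sum_k1/(k\sqrt{N_k})<\infty$.
\end{corollary}

The second example adapts a construction from \cite{SSSS}. It shows that Theorem \ref{main} covers problems for which \eqref{old} fails at every growth rate. It also shows that $N_k\to\infty$ is not enough for part (a) in infinite dimensions.

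\begin{proposition}
Let $\Omega$ be the unit ball of $H=\ell^2$, let $\xi=(\xi^{(j)})_{j\ge1}$ consist of independent fair bits, and put
\[
F(x,\xi)=\sum_j\xi^{(j)}(x^{(j)})^2-\ip vx,\qquad v=(2^{-j})_{j\ge1}.
\]
Then \ref{A1} and \ref{A2} hold, and a.s.\ $e_k\ge1/2$ for all $k$ and all choices of samples. Moreover, there is a cumulative sampling rule under which, a.s., $N_k\to\infty$ and $\limsup_kf(x_k)>f^*$.
\end{proposition}

\begin{proof}
The assumptions hold with constant $M_R$ and $L$. We have $f(x)-f^*=\frac12\|x-v\|^2$ and $\|v\|=1/\sqrt3$. Almost surely, for every $N$ there is a coordinate $j$ in which $\xi_1,\dots,\xi_N$ all vanish. At the corresponding unit vector $\mathbf e$ we have $f(\mathbf e)-f_\cN(\mathbf e)=1/2$ for every nonempty $\cN\subseteq\{1,\dots,N\}$. This proves the first claim.

Now let $N_{k+1}=N_k+1$ if $\|x_k\|>0.9$, and $N_{k+1}=N_k$ otherwise. Suppose that $N_k=N$ for all large $k$. Then $x_k+0.1\,\mathbf e\in\Omega$ for these $k$, so
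\[
f_N(x_k)=f_N(x_k+0.1\,\mathbf e)+0.1\cdot2^{-j}\ge\inf_\Omega f_N+0.1\cdot2^{-j}.
\]
This contradicts Lemma \ref{last}, applied with $f_N$ in place of $f$. Hence $N_k\to\infty$, and $\|x_k\|>0.9$ infinitely often. At those iterations $f(x_k)-f^*>\frac12(0.9-1/\sqrt3)^2$.
\end{proof}

On the same problem, Theorem \ref{main}(a) gives $x_k\to v$ in norm for cumulative samples with $N_k/\ln^2k\to\infty$.

\section{Conclusions}

Convergence of SPS does not require the sample averages to be accurate on the whole feasible set. For the iterates it is enough to control sampling errors at countably many fixed points, and this leads to the exact condition $\sum_k1/(k\sqrt{N_k})<\infty$. For the objective values it is enough to control errors along the curves that the method can follow. Both arguments allow arbitrary dependence of the spectral coefficient and the line search on the data, and neither depends on the dimension.

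Several questions remain. We have shown that Theorem \ref{main}(a) needs some growth condition in infinite dimensions, but not that $\ln^2k$ is the right order. In infinite dimensions our results on objective values require cumulative samples, and we do not know whether \eqref{growth} alone gives the rate $o(1/\ln k)$ there. Finally, Theorem \ref{sharp} uses the freedom allowed in Step S2, so a particular rule, such as the line search of LS-SPS, might converge with smaller samples.

\end{document}
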